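# A Square-Root Law for In-context Learning in Latent Concept Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian explanation of in-context learning assumes that the language model (LM) equals its pretraining distribution, even on prompts which that distribution almost never produces. A trained LM only has small loss. We ask what small loss guarantees, for an arbitrary architecture, when each document is governed by a latent concept.

Suppose that the effect of a boundary between examples fades, as in a hidden Markov model (HMM) with positive transitions, and that an example ends with probability at most $1/k$ after each token. Then the LM's error on a $T$-token prompt is at most its root-mean-square error on documents times $O(1)\cdot e^{O(T/k^2)}$. No separation between concepts is needed.

For HMMs that restart with a fixed probability $\delta$ per token, we find the exact worst-case limit of prompting. Let the LM be within $\varepsilon$ nats of an oracle after $T$ tokens of a document, and allow $B$ adaptive queries and examples of length $k$. As $k\to\infty$, with $\log(1/\varepsilon)$ and $\log B$ of order $T/k^2\gg\log T$, the threshold is
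$$\sqrt{\log(1/\varepsilon)}+\sqrt{\log B}=\frac1k\sqrt{\frac{(1-\delta)T}{2\delta}}.$$
Above it, one strategy makes every such LM asymptotically optimal on test inputs of random length. Below it, every strategy that is not told the concept family fails on some exponentially large mixture of Markov chains, for an LM with total excess loss at most $\varepsilon$.

## 1 Introduction

An LM trained to continue documents can often perform a task after reading a list of independent examples of it (Brown et al., 2020). Xie et al. (2022) explained this through a latent concept. Predicting a document requires inferring its concept, and the same inference can recover a concept shared by the examples in a prompt. They analyzed this mechanism for well-separated mixtures of HMMs, assuming that the LM fits the pretraining distribution exactly.

Exact fit is a strong assumption here. Each *seam* between two examples is an unusual transition, so a prompt with $n$ examples of equal length can lie in a set of pretraining probability $e^{-\Omega(n)}$. An LM can behave arbitrarily on that set at almost no cost in loss. The explanation therefore leaves open whether pretraining forces a model to learn in context.

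In this paper, we answer that question for models about which only the loss is known. Suppose that an LM needs $T$ tokens of a document to infer the concept. We ask whether it can use independent examples of length about $k$ instead. The answer changes near $k=\sqrt T$.

On the positive side, seams are hard to notice when example lengths vary, because documents contain unusual transitions of their own. If the effect of each seam fades and examples end at rate at most $1/k$, the likelihood ratio of prompts to documents has bounded second moment up to $T\approx k^2$ (Theorem 1). Every LM that predicts documents well then learns in context from one ordinary prompt, up to a bias that vanishes for long test inputs. This covers the HMMs, delimiters and prompt start distributions of Xie et al., with variable example lengths. It uses neither exact fit nor their distinguishability condition.

The main challenge is to determine whether a better use of the LM could go further. One could reorder, repeat or edit examples, let the LM write connecting text, or optimize prompts against its output probabilities. For HMMs with hidden restarts, we prove an asymptotically sharp worst-case threshold over all such strategies (Theorems 2 and 3). Trimming examples at random and keeping the prompt that validates best is optimal. Below the threshold, exponentially small excess loss does not guarantee that any strategy works, even when one query to the exact Bayes predictor succeeds.

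Finally, we identify a property of the data that removes the barrier. If the restart rate is spread uniformly over an interval across documents, then examples with geometric lengths give a guarantee that is uniform in the prompt length (Theorem 4).

## 2 In-context learning setting

**Pretraining distribution.** A concept $\theta\in\Theta$ is drawn from a prior. It defines the law $P_\theta$ of a process $z_1,z_2,\dots$ on a countable set. The token $o_t$ is a function of $z_t$ and lies in a finite vocabulary. For an HMM, $z_t=(h_t,o_t)$, where $h_t$ is the hidden state. The pretraining distribution $p$ is the law of the tokens, averaged over $\theta$.

**Language model.** An LM $q$ is any map from token sequences to next-token distributions. Its *regret* against an oracle that knows the concept, after $t$ tokens of a document, is
$$r_t(\theta)=\mathbb E_{o_{1:t}\sim P_\theta}\,\mathrm{KL}\big(P_\theta(\cdot\mid o_{1:t})\,\|\,q(\cdot\mid o_{1:t})\big),\qquad r_t=\mathbb E_\theta\, r_t(\theta).$$
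Regret is excess pretraining loss plus the remaining uncertainty due to the concept:
$$r_t=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid o_{1:t})\,\|\,q(\cdot\mid o_{1:t})\big)+I(\theta;o_{t+1}\mid o_{1:t}).\tag{1}$$

**Prompt distribution.** An example is a prefix of a draw from an *example law* $\nu_\theta$ on the same sequence space. Fix an integer $k\ge2$. Examples have *variable length on scale $k$* if, after each token, the example ends with conditional probability at most $1/k$. This probability may depend on the whole example so far, including its hidden states. For instance, examples may be allowed to end only after a label. We concatenate independent examples and write $S_T$ for the first $T$ tokens.

**In-context predictor and task.** The test input $x$ is the first $j$ tokens of an independent draw from $\nu_\theta$, and the label $y$ is the next token. A prompt $s$ defines the predictor $\hat y_s(x)=\arg\max_y q(y\mid s,x)$. Its excess 0-1 risk is
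$$\mathcal E_j(\hat y_s)=\nu_\theta(\hat y_s(x)\ne y)-\min_g\nu_\theta(g(x)\ne y).$$
We write $\mathcal E$ for the average over $j=1,\dots,k-1$, as in the varying-length test setting of Xie et al.

### 2.1 Assumptions

The first assumption says that the evidence for a seam is limited and arrives soon after it.

**Assumption 1 (Fading seams).** There are $v_1,v_2,\ldots\ge0$ with $(\sum_j\sqrt{v_j})^2\le\kappa$ such that the following holds for every history $z_{1:t}$ of positive probability, including the empty one. Every finite sequence that is possible under $\nu_\theta$ is a possible continuation under $P_\theta$. Moreover, the likelihood ratios
$$M_0=1,\qquad M_j=\frac{\nu_\theta(z_{t+1:t+j})}{P_\theta(z_{t+1:t+j}\mid z_{1:t})}$$
satisfy $\mathbb E_{P_\theta}[(M_j-M_{j-1})^2\mid z_{1:t}]\le v_j$.

In the model of Xie et al., an example is a delimiter followed by a run of the HMM from a prompt start distribution. Their regularity assumption bounds all transition and start probabilities of the prompt concept below by some $c>0$. This gives Assumption 1 with $\kappa=4/c^2$ (Lemma 1).

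For the sharp threshold we use a special case.

**Assumption 2 (Hidden restarts).** Each concept is a finite HMM with start law $\mu$ and transition matrix $A$, and $\nu_\theta$ is this HMM started from a law $\rho$. All of these may depend on $\theta$. For a common $\delta\in(0,1)$, we have $\mu\ge\delta\rho$ and $A(h,\cdot)\ge\delta\rho$ for every $h$.

Thus a document starts afresh with probability $\delta$ at each token, possibly without any visible sign. Assumption 2 implies Assumption 1 with $\kappa=(1-\delta)/\delta$.

## 3 Theoretical analysis

### 3.1 High-level approach

We compare prompts with documents from the same concept. If their likelihood ratio has a small second moment, any accuracy that the LM has on documents carries over to prompts. Competing concepts never enter this comparison, which is why no separation condition appears. The gain comes from averaging the likelihood ratio over the unknown positions of the seams before bounding it.

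For the converse, we build an LM that infers a concept only when the text has a plausible number of restarts under that concept. Without knowing the concept, a strategy cannot see the restarts inside its examples. It therefore cannot remove them to make room for the seams that it must add.

### 3.2 Heuristic derivation

Under Assumption 2, the number of restarts in a document of length $T$ has mean $\delta T$ and standard deviation $\sqrt{\delta(1-\delta)T}$. A prompt has about $T/k$ seams, which add $(1-\delta)T/k$ restarts. This is a shift of $\sqrt{2\Lambda}$ standard deviations, where
$$\Lambda=\frac{(1-\delta)T}{2\delta k^2}.\tag{2}$$
An LM with regret $\varepsilon$ must behave well up to about $\sqrt{2\log(1/\varepsilon)}$ standard deviations above the document mean. The best of $B$ prompts lies about $\sqrt{2\log B}$ standard deviations below the prompt mean. Prompting should succeed when these two distances together cover the shift.

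This reasoning requires the seam positions to be uncertain. If they are fixed, an LM can inspect exactly those positions. For the chains in Appendix D, the event that $n$ prescribed transitions all look like restarts has probability at most $\delta^n$ in a document.

### 3.3 Formal results

#### 3.3.1 In-context learning from an ordinary prompt

**Theorem 1.** Let $\theta$ satisfy Assumption 1, and let examples have variable length on scale $k$. Put $\Gamma=(1+2\kappa)e^{\kappa T/k^2}$. For every test length $j\ge0$ and every function $\phi\ge0$ of $T+j$ tokens,
$$\mathbb E\,\phi(S_T,x)\le\Gamma\,\big(\mathbb E_{P_\theta}\,\phi(o_{1:T+j})^2\big)^{1/2}.\tag{3}$$
Consequently, for every LM $q$ and $1\le j<k$,
$$\mathbb E\,\mathcal E_j(\hat y_{S_T})\le\Gamma\sqrt{2r_{T+j}(\theta)}+\beta_j,\qquad \frac1{k-1}\sum_{j=1}^{k-1}\beta_j\le\sqrt{\frac{2\log(1+\kappa)}{k-1}}.$$
The terms $\beta_j$ do not depend on $q$. For the HMMs of Xie et al., also $\beta_j\le2(1-c)^{j-2}$ when $j\ge2$.

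The bias $\beta_j$ arises because even the oracle is not told where the test input begins. Combining the theorem with (1) gives a bound in terms of pretraining loss alone.

**Corollary 1.** Let $\Theta$ be finite, with every concept and its examples as in Theorem 1. Suppose that $q$ has excess loss at most $\varepsilon$ per token on the first $D\ge2k$ tokens of a document. For $\theta$ drawn from the prior and $T$ uniform on $\{0,\dots,\lfloor D/2\rfloor\}$,
$$\mathbb E\,\mathcal E(\hat y_{S_T})\le2(1+2\kappa)e^{\kappa D/(2k^2)}\sqrt{\varepsilon+\frac{\log|\Theta|}{D}}+\sqrt{\frac{2\log(1+\kappa)}{k-1}}.$$

With $D=k^2$, the bound is $O_\kappa\big(\sqrt\varepsilon+\sqrt{\log|\Theta|}/k+1/\sqrt k\big)$. So examples on scale $k$ suffice for $e^{o(k^2)}$ concepts, however close together those concepts are.

#### 3.3.2 The limit of all prompting strategies

A *prompting strategy* receives independent examples of length $k$ and a test input, all from a concept drawn from the prior. It may query $q$ adaptively on arbitrary token sequences, and each query returns the full next-token distribution. It then predicts the label. It has unlimited computation and knows the vocabulary and the numerical parameters, but it is not told the concept family.

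In the next two theorems, $\delta\in(0,1)$ and $a,b>0$ are fixed and $k\to\infty$. The length $T=T(k)$ satisfies $\Lambda/\log T\to\infty$, with $\Lambda$ as in (2).

**Theorem 2.** Suppose that $\sqrt a+\sqrt b>1$. There is a strategy using at most $T^2$ examples and $e^{b\Lambda}$ queries for which $\mathbb E\,\mathcal E\to0$. The convergence is uniform over all pretraining distributions satisfying Assumption 2 and all LMs with
$$r_t\le e^{-a\Lambda}\qquad\text{for }T<t<T+k.\tag{4}$$
If $a>1$, one query suffices.

**Theorem 3.** Suppose that $\sqrt a+\sqrt b<1$. Consider any strategy using $N$ examples, where $1\le N\le e^T$, and at most $e^{b\Lambda}$ queries. It may also read $e^{b\Lambda}$ pretraining documents. For large $k$, there are a finite uniform mixture $p$ of Markov chains on $N^2T^3$ tokens, satisfying Assumption 2, and an LM $q$ such that:

1. The LM satisfies (4), and its total excess loss on documents of length $2T$ is at most $e^{-a\Lambda}$.
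2. The strategy has accuracy $o(1)$, while the optimal accuracy is at least $1-\delta$.
3. The exact predictor $p$ satisfies (4) with $a=2$, so the one-query strategy of Theorem 2 succeeds with $p$.

Setting $\varepsilon=e^{-a\Lambda}$ and $B=e^{b\Lambda}$ gives the threshold in the abstract. In particular, inverse-polynomial regret and polynomially many queries give no guarantee when $k\to\infty$ and $k=o(\sqrt{T/\log T})$.

#### 3.3.3 Documents of varying coherence

The LM in Theorem 3 relies on all documents having the same restart rate. Variation in this one parameter is enough to remove the barrier.

**Theorem 4.** Let $\theta=(\psi,d)$, where $\psi$ specifies a start law $\rho$, a transition matrix $A'$ and emissions. Documents and examples start from $\rho$ and have transitions $d\rho+(1-d)A'(h,\cdot)$. Let $\psi$ have any prior, and let $d$ be independent and uniform on $[\delta,\delta+\omega]\subset(0,1]$. If example lengths are independent and geometric with mean $k$, then for every LM and every $T$,
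$$\mathbb E\,\mathcal E(\hat y_{S_T})\le4\sqrt{\frac{\bar r}{\delta}}+\sqrt{\frac{2\log(e/\delta)}{k-1}}+\frac1{k\omega},\qquad\bar r=\frac1{k-1}\sum_{j=1}^{k-1}r_{T+j}.$$

## 4 Discussion and related work

**Imperfect pretraining.** Wies et al. (2023) give finite-sample guarantees for concatenated prompts. They assume separated concepts and an LM that is accurate on every context. Zhang et al. (2023) transfer pretraining error to prompts under an assumed bound on the density ratio. Tong et al. (2026) treat unsupported instructions and carry the model's error on prompts as a separate term. Theorem 1 derives a transfer bound from the process that generates the data, and Theorem 3 shows where any such transfer must stop. We are not aware of an earlier sharp threshold for this problem.

**Learning in distribution.** Jeon et al. (2024) and Riechers et al. (2025) derive in-context learning from next-token prediction when the context follows the training distribution. The decomposition (1) is standard in that work. Inequality (3) extends such guarantees to concatenated examples.

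**Square-root laws.** The principle that order $\sqrt T$ changes can hide in $T$ random symbols comes from steganography and covert communication (Filler et al., 2009; Bash et al., 2013). The closest version is the insertion of packets into a Poisson stream (Soltani et al., 2015). Theorem 4 parallels the fact that an uncertain noise level breaks that law (Sobers et al., 2017). Geometric block lengths also appear in the stationary bootstrap (Politis and Romano, 1994). Our proofs use standard tilting and planting arguments, random coding, and soft covering (Wyner, 1975; Hayashi, 2006). The additional difficulty in the converse is that the detector must itself be a nearly optimal LM and must withstand adaptive queries.

**Equal loss, different behavior.** Xie et al. and Liu et al. (2023) observed models with equal pretraining loss and different downstream accuracy. Theorem 3 shows that such a gap can survive any prompting method within its query budget.

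**Limitations.** The constant $\kappa$ can be large, and $\beta_j$ need not be small for short test inputs. The exact threshold is proved only under Assumption 2. The hard instance has exponentially many concepts, and we do not show that its LM is a small network or that training would find it. Theorem 3 rules out guarantees based on loss alone. It leaves room for explanations that use the architecture or further structure in the data. We report no experiments.

## 5 Conclusion

When seams fade and example lengths vary on scale $k$, accuracy on documents forces in-context learning for prompts of order $k^2$ tokens. For HMMs with hidden restarts, pretraining accuracy and prompt search extend this range at an exact asymptotic rate, which no strategy improves in the worst case.

## A Framework details

We use Pinsker's inequality in the form $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$. The ratios $M_j$ in Assumption 1 form a martingale, so
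$$\mathbb E[M_j^2\mid z_{1:t}]\le1+\sum_iv_i\le1+\kappa.\tag{5}$$

**Lemma 1.** Assumption 1 holds with $\kappa=4/c^2$ for the HMMs of Xie et al., and with $\kappa=(1-\delta)/\delta$ under Assumption 2.

*Proof.* In the first case, $\nu_\theta$ differs from a continuation under $P_\theta$ only in the law of its first two hidden states. Hence $M_j=M_2$ for $j\ge2$, and $M_1,M_2\le c^{-2}$. Both have mean one, so $v_1=v_2=c^{-2}$ suffice. In the second case, $M_j=M_1\le1/\delta$ for $j\ge1$, so $v_1=1/\delta-1$ suffices. ∎

**Lemma 2.** Let $P'$ be a law on $k$ tokens, and suppose that $K=\mathrm{KL}(\nu_\theta\|P')$, computed on $k$ tokens, is finite. Put $\beta_j=\mathbb E_{x\sim\nu_\theta}\|\nu_\theta(\cdot\mid x)-P'(\cdot\mid x)\|_1$. For every prompt $s$ and $1\le j<k$,
$$\mathcal E_j(\hat y_s)\le\mathbb E_{x\sim\nu_\theta}\|P'(\cdot\mid x)-q(\cdot\mid s,x)\|_1+\beta_j,\qquad\frac1{k-1}\sum_{j=1}^{k-1}\beta_j\le\sqrt{\frac{2K}{k-1}}.$$
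If Assumption 1 holds, $P_\theta(s)>0$ and $P'=P_\theta(\cdot\mid s)$, then $K\le\log(1+\kappa)$.

*Proof.* The excess risk of the mode of a distribution is at most its $\ell_1$ distance from the true label distribution. The triangle inequality gives the first claim. Pinsker's inequality, Jensen's inequality and the chain rule give the second.

For the last claim, condition on a full history consistent with $s$. The divergence on $z$-sequences is $\mathbb E_{\nu_\theta}\log M_k\le\log\mathbb E_{P_\theta}M_k^2\le\log(1+\kappa)$. Passing to tokens and averaging over histories preserves this bound, by data processing and convexity. ∎

## B Proofs of Theorem 1 and Corollary 1

Let $Q$ be the law of the concatenated examples, including their hidden variables. By Assumption 1, $L_t=Q(z_{1:t})/P_\theta(z_{1:t})$ is a martingale under $P_\theta$, with $L_0=1$. Norms below are in $L^2(P_\theta)$.

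We decompose $L_t$ according to the position $i$ at which the current example began. Define:

- $Z_i=Q(z_{1:i-1},\text{ an example begins at }i)/P_\theta(z_{1:i-1})$.
- $H_{i,t}\in[0,1]$, the product of the probabilities that this example does not end after positions $i,\dots,t-1$. It depends only on $z_{i:t-1}$.
- $M^i_j$, the ratio $M_j$ for the history $z_{1:i-1}$.

Then $Z_1=1$, and the length condition gives $Z_i\le L_{i-1}/k$ for $i\ge2$. Splitting according to the example that contains position $t$ gives both identities
$$L_t=\sum_{i\le t}Z_iH_{i,t}M^i_{t-i+1},\qquad L_{t-1}=\sum_{i\le t}Z_iH_{i,t}M^i_{t-i}.$$
Subtract them and apply the triangle inequality. Since $Z_i$ depends only on $z_{1:i-1}$ and $\|L_i\|$ is nondecreasing,
$$\|L_t-L_{t-1}\|\le\sum_{i\le t}\|Z_i\|\sqrt{v_{t-i+1}}\le\sqrt{v_t}+\frac{\sqrt\kappa}{k}\|L_{t-1}\|.$$
Martingale increments are orthogonal, so $\|L_t\|^2\le(1+2\kappa/k^2)\|L_{t-1}\|^2+2v_t$. Iterating gives
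$$\|L_T\|^2\le(1+2\kappa)e^{2\kappa T/k^2}.$$
Appending the test input multiplies the likelihood ratio by $M^{T+1}_j$. By (5), the product has norm at most $\Gamma$. Cauchy–Schwarz proves (3).

Now take $\phi(o)=\|P_\theta(\cdot\mid o)-q(\cdot\mid o)\|_1$, for which $\mathbb E_{P_\theta}\phi^2\le2r_{T+j}(\theta)$. Apply Lemma 2 with $P'=P_\theta(\cdot\mid S_T)$ and average over $S_T$. This proves the risk bound.

For the HMMs of Xie et al., condition on $x$. Under both $\nu_\theta$ and $P'$, the hidden states $h_2,\dots,h_j$ of the test input form a Markov chain with the same kernels
$$\frac{A(h,h')\ell(h')}{\sum_{h''}A(h,h'')\ell(h'')}\ge c\,\frac{\ell(h')}{\sum_{h''}\ell(h'')}.$$
Here $\ell(h')$ is the likelihood of the remaining input tokens from state $h'$. Each step contracts total variation by a factor $1-c$, so $\beta_j\le2(1-c)^{j-2}$. ∎

For Corollary 1, summing (1) gives $\sum_{t<D}r_t\le D\varepsilon+\log|\Theta|$. We have $T+j<D$, and $T$ is uniform on more than $D/2$ values. Hence $\mathbb E\,r_{T+j}\le2(\varepsilon+\log|\Theta|/D)$. Apply Theorem 1 and Jensen's inequality. ∎

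## C Proof of Theorem 2

Put $\kappa=(1-\delta)/\delta$, so that $\Lambda=\kappa T/(2k^2)$. Note that $\Lambda\to\infty$ and $\log k=o(\Lambda)$. Choose $\lambda\in[0,1)$ and $a',b'$ with
$$(1-\lambda)^2<a'<a,\qquad\lambda^2<b'<b,$$
taking $\lambda=0$ if $a>1$. We also fix a small $\eta\in(0,1/4)$ and a large integer $J$. Terms written $O(\eta+1/J)$ have absolute constants. Other implicit constants may depend on $\delta,\eta,J,a,b$.

### C.1 Restart marks and good prompts

Write $A(h,\cdot)=\delta\rho+(1-\delta)A'(h,\cdot)$ and $\mu=\delta\rho+(1-\delta)\mu'$. Given marks $\xi_t\in\{0,1\}$, generate text as follows. Draw $h_t$ from $\rho$ if $\xi_t=1$. Otherwise draw it from $A'(h_{t-1},\cdot)$, or from $\mu'$ when $t=1$.

A document has independent Bernoulli($\delta$) marks. An example is the same except that its first mark is 1. A concatenation of example prefixes is generated by the same rule from the concatenated marks. It therefore suffices to compare laws of marks.

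Put $\zeta_t=\xi_t/\delta-1$. In a document it has mean 0 and variance $\kappa$. The density $1+\zeta_t$ forces a restart at $t$.

Call a $T$-token prompt $s$ *good* for $\theta$ if $P_\theta(s)>0$ and
$$\frac1{k-1}\sum_{j=1}^{k-1}\mathbb E_{x\sim P_\theta(\cdot\mid s),\,|x|=j}\,\mathrm{KL}\big(P_\theta(\cdot\mid s,x)\,\|\,q(\cdot\mid s,x)\big)\le\frac1k.$$
By (4) and Markov's inequality, the beginning of a document fails to be good for its concept with probability at most $ke^{-a\Lambda}$. Since $\nu_\theta(x)\le P_\theta(x\mid s)/\delta$, Lemma 2 gives $\mathcal E(\hat y_s)=O(k^{-1/2})$ for every good $s$.

### C.2 The strategy

Cover the first $T$ positions by $n_0=\lceil T/(Jk)\rceil$ blocks of length $Jk$. Let $w=\lceil(1-\eta)k\rceil$. Independently in each block, form a set $C$ of cuts from the following points:

- The points $U+iw+V_i$, $i\in\mathbb Z$, that fall in the block. Here $U$ is uniform on $\{1,\dots,w\}$ and the $V_i$ are uniform on $\{0,\dots,k-w\}$.
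- One uniform point among the first $\lfloor k/2\rfloor$ positions, and one among the last $\lfloor k/2\rfloor$.

All these choices are independent. Add a cut at position 1 of the prompt. Each cut starts a piece, and every piece has length at most $k$. The number of pieces is at most
$$n=\lceil n_0(J/(1-\eta)+5)\rceil=\big(1+O(\eta+1/J)+o(1)\big)T/k.$$

Arrange $n^2$ examples in $n$ pools of size $n$. To form a *candidate*, draw fresh cuts and pick one example uniformly from each pool. Fill the $i$-th piece with a prefix of the $i$-th pick, and keep the first $T$ tokens.

The strategy draws $B_0=\lceil k^2e^{b'\Lambda}\rceil$ candidates. It evaluates them on $\lceil k\Lambda\rceil$ further examples, each split into an input and a label at a uniform length $j$. It answers the test input using the candidate with the fewest errors. For large $k$, this uses at most $T^2$ examples and $e^{b\Lambda}$ queries.

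By Hoeffding's inequality, the expected largest validation deviation is $O(\sqrt{\log(2B_0)/(k\Lambda)})=o(1)$. It remains to show that some candidate is good with probability $1-o(1)$.

### C.3 A tilted candidate is good

Put $u=\lambda/k$. Consider one candidate, and tilt each picked example by the density
$$W=\prod_{t=2}^k(1-u\zeta_t).$$
This changes its restart rate to $\delta'=\delta(1-u\kappa)$, which is at least $\delta/2$ for large $k$. The tilt is used only in the analysis.

Ignore the extra cut at position 1 for now, and call the resulting law of marks $R$. Under $R$ the blocks are independent. Relative to document marks, each block has density
$$L=\mathbb E_C\prod_{t\in C}(1+\zeta_t)\prod_{t\notin C}(1-u\zeta_t).$$
The points $U+iw+V_i$ are distinct and hit each position with probability exactly $1/w$. The two extra points add at most $3/k$ to this probability, at no more than $k$ positions. Therefore
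$$\chi:=\kappa\sum_t\big(\Pr(t\in C)-u\big)^2=\frac{\kappa J}{k}\big((1-\lambda)^2+O(\eta+1/J)\big).\tag{6}$$

**Lemma 3.** Under document marks, $\mathbb EL^\ell=1+\binom\ell2\chi+O(k^{-2})$ for $\ell=2,3,4$.

*Proof.* Expand $L^\ell$ using independent cut sets $C_1,\dots,C_\ell$, and integrate over the marks. A position in none of the sets contributes the factor $1+\binom\ell2\kappa u^2+O(k^{-3})$. A position in $d\ge1$ of them contributes $(1+\kappa)^{d-1}(1-u\kappa)^{\ell-d}$.

Let $X=\sum_{i<i'}|C_i\cap C_{i'}|$. Given the offsets $U$, the cuts lie among $O(1)$ independent points, each with largest point mass $O(1/k)$. The event $X\ge2$ requires two different pairs of these points to coincide. Thus $\Pr(X\ge1)=O(1/k)$ and $\Pr(X\ge2)=O(k^{-2})$.

When $X=0$, the product of the factors is
$$1+\tbinom\ell2\kappa u^2Jk-(\ell-1)\kappa u\sum_i|C_i|+O(k^{-2}).$$
When $X=1$, it is $1+\kappa+O(1/k)$. Both the product and $X$ are always $O(1)$. Hence
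$$\mathbb EL^\ell=1+\tbinom\ell2\kappa\big(u^2Jk-2u\,\mathbb E|C|\big)+\kappa\,\mathbb EX+O(k^{-2}).$$
Substituting $\mathbb EX=\binom\ell2\sum_t\Pr(t\in C)^2$ finishes the proof. ∎

The lemma gives $\mathbb E(L-1)^2=\chi+O(k^{-2})$. It also gives $\mathbb E(L-1)^4=O(k^{-2})$, because the terms in $\chi$ cancel. By Cauchy–Schwarz, $\mathbb E|L-1|^3=O(k^{-3/2})$. We use the elementary inequalities
$$y\log y\le(y-1)+\tfrac12(y-1)^2+\tfrac12|y-1|^3,\qquad y\log^2y\le(y-1)^2\qquad(y\ge0).\tag{7}$$
They show that under $R$, the variable $\log L$ has mean at most $\chi/2+O(k^{-3/2})$ and variance $O(1/k)$.

Sum over the $n_0$ blocks. By (6), the log density of $R$ has variance $O(\Lambda)$ and mean at most
$$\big((1-\lambda)^2+O(\eta+1/J)+o(1)\big)\Lambda.$$
For small $\eta$ and large $J$, Chebyshev's inequality shows that it is at most $a'\Lambda$ with probability $1-o(1)$. Therefore
$$R(\text{not good})\le o(1)+e^{a'\Lambda}\,ke^{-a\Lambda}=o(1).$$
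Restoring the cut at position 1 multiplies probabilities by at most $1/\delta'$, as one sees by conditioning on the cuts. So the tilted candidate is good with probability $1-o(1)$.

If $a>1$, there is no tilt. A single candidate is then good with probability $1-o(1)$, which proves the one-query claim.

### C.4 Removing the tilt

Consider the joint law of the concept, pools, picks and cuts. Its tilted version has density $W_*$, the product of $W$ over the $n$ picks. Under the tilt, $\log W_*$ is a sum of $n(k-1)$ independent terms. By (7), each has mean at most $\kappa u^2/2+O(k^{-3})$ and variance at most $\kappa u^2$.

The sum thus has mean at most $(\lambda^2+O(\eta+1/J)+o(1))\Lambda$ and variance $O(\Lambda)$. For small $\eta$ and large $J$, we get $W_*\le e^{b'\Lambda}$ with tilted probability $1-o(1)$.

Let $\gamma$ be the untilted probability that a candidate is good, given the concept and the pools. Put $\gamma_0=e^{-b'\Lambda}/k$. Then
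$$\Pr_{\rm tilt}\big(\text{good},\ W_*\le e^{b'\Lambda},\ \gamma<\gamma_0\big)\le e^{b'\Lambda}\,\mathbb E[\gamma\,\mathbf 1\{\gamma<\gamma_0\}]\le1/k.$$
So $\gamma\ge\gamma_0$ with tilted probability $1-o(1)$.

This event depends only on the concept and the pools. Their tilted marginal has density equal to the product, over pools, of the average of $W$ within the pool. Since $\operatorname{Var}W=(1+\kappa u^2)^{k-1}-1=O(1/k)$, that density has second moment
$$(1+\operatorname{Var}W/n)^n=1+O(1/k).$$
The two marginals are therefore $o(1)$ apart in total variation, and $\gamma\ge\gamma_0$ with untilted probability $1-o(1)$ as well. On this event, all $B_0$ candidates fail to be good with probability at most $e^{-k}$.

None of these estimates depends on the HMMs, the prior or $q$. ∎

## D Proof of Theorem 3

We use Freedman's inequality (Freedman, 1975). If a martingale starts at zero, has increments bounded by 1 in absolute value, and has total conditional variance at most $V$, then its final value $Y$ satisfies
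$$\Pr(Y\ge\tau)\le\exp\Big(-\frac{\tau^2}{2V+2\tau/3}\Big).$$
Let $m=N^2T^3$ and $\alpha=1-\delta+\delta/m$. For $V=\alpha(1-\alpha)T$ and any fixed $\sigma>0$, the inequality gives
$$\Pr\big(Y\ge\sigma(1-\delta)T/k\big)\le e^{-(\sigma^2-o(1))\Lambda}.\tag{8}$$

Fix $\sigma$ with $\sqrt a<\sigma<1-\sqrt b$, and then a small $\eta>0$. Constants in $O(\eta)$ depend only on $\delta$. Note that $\log m=O(T)$ and $\Lambda=o(T)$, and that powers of $T$ are $e^{o(\Lambda)}$.

### D.1 Construction

For $f:[m]\to[m]$, let $P_f$ be the Markov chain with uniform start and transitions
$$A_f(x,y)=(1-\delta)\mathbf 1\{y=f(x)\}+\delta/m.$$
It satisfies Assumption 2 with $\rho$ uniform. Its optimal next-token accuracy is $\alpha\ge1-\delta$.

For a sequence $o$ of length $t$, let $G_f(o)$ count the indices $i$ with $o_{i+1}=f(o_i)$. Under $P_f$, this count is Binomial$(t-1,\alpha)$. With $K=\alpha m/\delta$,
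$$P_f(o)=m^{-1}(\delta/m)^{t-1}K^{G_f(o)}.\tag{9}$$

Let $\bar p$ be the average of $P_f$ over all functions $f$. Call a position *fresh* if its token has not occurred earlier, and let $F(o)$ be the set of fresh positions $i<t$. Under $\bar p$, the token after a fresh position is uniform given the past. Thus
$$m^{-1}(\delta/m)^{t-1}\le\bar p(o)\le m^{-1-|F(o)|}.\tag{10}$$

**Lemma 4.** Under $\bar p$, for large $k$, more than $\eta T$ of the first $T$ positions fail to be fresh with probability at most $2e^{-\delta\eta T/4}$.

*Proof.* Let $n_t$ count the positions up to $t$ that are not fresh. Let $\Phi_t$ equal $e^{\delta n_t/4}$ if $t$ is fresh, and twice that otherwise.

After a fresh position, a repeat has probability at most $T/m$. So $\Phi$ grows in expectation by a factor of at most $1+3T/m$. After any other position, a fresh token has probability at least $\delta(1-T/m)\ge\delta/2$. Since $\delta/2+2(1-\delta/2)e^{\delta/4}\le2$, in this case $\Phi$ does not grow in expectation.

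Hence $\mathbb E\Phi_T\le e^{3T^2/m}\le2$, and Markov's inequality applies. ∎

Set
$$T_0=\Big\lfloor\Big(1-\frac{5\eta}{1-\delta}\Big)T\Big\rfloor,\qquad|\Theta|=\lceil K^{\alpha T_0+\eta T}\rceil.$$
Draw independent uniform functions $f_\theta$ for $\theta\in\Theta$. Let $p$ be the uniform mixture of their chains.

Say that a sequence $o$ of length $T_0$ *fits* $f$ if $|F(o)|\ge T_0-1-\eta T$ and
$$Y_f(o):=\sum_{i\in F(o)}\big(\mathbf 1\{o_{i+1}=f(o_i)\}-\alpha\big)\ge-\sigma(1-\delta)T/k.$$
Only fresh positions count, so repeating a favorable example does not raise the score.

Define $q$ as follows. On contexts shorter than $T_0$, it predicts according to $\bar p$. On all other contexts, it is the Bayes predictor for the uniform prior on those concepts which the first $T_0$ tokens fit. If there are none, it predicts uniformly. Every next-token probability of $q$ is at least $\delta/m$.

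### D.2 The LM has small loss and small regret

All expectations here include the random choice of the concept family. Write $f=f_\theta$ for the document's concept.

**The first $T_0$ tokens.** Apply Jensen's inequality over the other concepts, and then (9) and (10):
$$\mathbb E\log\frac{p(o)}{\bar p(o)}\le\mathbb E\log\Big(1+\frac{P_f(o)}{|\Theta|\,\bar p(o)}\Big)\le\mathbb E\log\Big(1+\frac{K^{G_f(o)}}{|\Theta|}\Big).$$
Except with probability $e^{-\Omega(T)}$, we have $G_f\le\alpha T_0+\eta T/2$, and the last logarithm is then at most $K^{-\eta T/2}$. It is always $O(T^2)$. So these tokens contribute expected excess loss $e^{-\Omega(T)}$.

**The remaining tokens.** Given $o_{1:T_0}$, the continuation under $p$ is a mixture of the continuation under $q$ and another law. The second weight is the posterior probability that $o_{1:T_0}$ does not fit its concept. By convexity, the expected excess loss up to length $2T$ is at most
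$$2T\log(m/\delta)\,\Pr(o_{1:T_0}\text{ does not fit }f).$$
Under $P_f$, the score $Y_f$ is a martingale with total conditional variance at most $\alpha(1-\alpha)T$. Apply (8) to $-Y_f$, and use Lemma 4. Altogether, on documents of length $2T$,
$$\mathbb E\,\mathrm{KL}(p\|q)\le e^{-(\sigma^2-o(1))\Lambda}.\tag{11}$$

**Uncertainty about the concept.** For $o=o_{1:T}$, Jensen's inequality gives
$$\mathbb E\,H(\theta\mid o)=\mathbb E\log\frac{\sum_{\theta'}P_{f_{\theta'}}(o)}{P_f(o)}\le\mathbb E\log\Big(1+\frac{|\Theta|\,\bar p(o)}{P_f(o)}\Big).$$
By (9) and (10), the last ratio is at most $|\Theta|\,m^{T-1-|F(o)|}\delta^{-T}K^{-G_f(o)}$.

Except with probability $e^{-\Omega(T)}$, we have $T-1-|F(o)|\le\eta T$ and $G_f\ge\alpha T-\eta T$. Since $\alpha(T-T_0)\ge5\eta T$ and $\log K\sim\log m\to\infty$, the ratio is then at most
$$2K^{-3\eta T}m^{\eta T}\delta^{-T}\le m^{-\eta T}.$$
The logarithm is always $O(T^2)$, so
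$$\mathbb E\,H(\theta\mid o_{1:T})\le e^{-\Omega(T)}.\tag{12}$$

By (1), $r_t\le\mathrm{KL}(p\|q)+H(\theta\mid o_{1:T})$ for $T\le t<2T$. The regret of $p$ is bounded by the entropy term alone. Since $\sigma^2>a$, Markov's inequality applied to (11) and (12) shows that claims 1 and 3 hold for a $1-o(1)$ fraction of concept families.

### D.3 The strategy fails

Let $f=f_\theta$ now be the prompt concept. Let $q^-$ be defined like $q$, with the index $\theta$ removed from the family. The two LMs agree on a query unless its first $T_0$ tokens fit $f$.

Consider an *ideal run*, in which the strategy queries $q^-$ and its pretraining documents come from the other concepts. These documents can be coupled with the real ones so that they agree except with probability $e^{b\Lambda}/|\Theta|=o(1)$. If they agree, and no query of the ideal run fits $f$, then the real and ideal runs coincide.

**What the ideal run knows.** Treat the test input as one more example. Until a token repeats, each new token of the examples is uniform given the earlier ones. So all their tokens are distinct except with probability $((N+1)k)^2/m=o(1)$.

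Condition on examples with distinct tokens. Condition also on the index $\theta$, the other concepts, the ideal documents and the strategy's randomness. This fixes every query of the ideal run.

Call a pair of tokens $(x,y)$ *known* if $y$ follows $x$ in an example. The likelihood of the examples factors over the values $f(x)$, so these values are conditionally independent. For a known pair, $\Pr(f(x)=y)=\alpha$. For every other pair, $\Pr(f(x)=y)\le1/m$.

**Every query contains many seams.** Let $o$ be the first $T_0$ tokens of a query, and suppose that $|F(o)|\ge T_0-1-\eta T$. The pairs $(o_i,o_{i+1})$ with $i\in F(o)$ have distinct first coordinates. These coordinates form the set $X$ of all tokens in $o_{1:T_0-1}$. We claim that at least $|X|/k-1$ of the pairs are not known.

Partition $X$ according to the example that contains each token, with tokens from no example as singletons. There are at least $|X|/k$ classes. From each class, take the token $x$ that comes last in its example, or the only token if it comes from no example.

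If the pair $(x,y)$ of this token is known, then $y$ comes later in the same example, so $y\notin X$. But $y$ occurs in $o$, which forces $y=o_{T_0}$. The examples are disjoint, so this happens for at most one class. This proves the claim.

**No query fits.** It follows that $Y_f(o)$ is a sum of conditionally independent terms. For large $k$, its variance is at most $\alpha(1-\alpha)T$ and its mean is at most
$$-(\alpha-1/m)(|X|/k-1)\le-(1-O(\eta))(1-\delta)T/k.$$
Apply (8) to the centered sum. The query fits $f$ with probability at most
$$\exp\big(-((1-\sigma-O(\eta))^2-o(1))\Lambda\big).$$
Choose $\eta$ so that $1-\sigma-O(\eta)>\sqrt b$. A union bound over the $e^{b\Lambda}$ queries shows that, with probability $1-o(1)$, none of them fits $f$.

Finally, the last token of the test input has no known successor. The label is therefore uniform under our conditioning, and the ideal run has accuracy $1/m$. So the real accuracy, averaged over concept families, is $o(1)$. Claims 1 and 3 hold for a $1-o(1)$ fraction of families, so some family satisfies all three claims. ∎

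## E Proof of Theorem 4

Put $d'=d+(1-d)/k$ and $\theta'=(\psi,d')$. Geometric lengths insert an independent restart with probability $1/k$ at each position. Hence $S_T$ has exactly the law of a document from $\theta'$.

The rate $d'$ leaves the interval $[\delta,\delta+\omega]$ with probability at most $1/(k\omega)$. In that case we bound the excess risk by 1. On the remaining event, the law of $\theta'$ has density at most $k/(k-1)\le2$ with respect to the prior.

The transition matrices satisfy $A_{\theta'}\ge(1-1/k)A_\theta$ and $A_{\theta'}(h,\cdot)\ge\delta\rho$. So for every sequence $x$ of at most $k$ tokens,
$$\nu_\theta(x)\le\delta^{-1}(1-1/k)^{-(k-1)}P_{\theta'}(x\mid S_T)\le(e/\delta)\,P_{\theta'}(x\mid S_T).$$

Apply Lemma 2 with $P'=P_{\theta'}(\cdot\mid S_T)$, for which $K\le\log(e/\delta)$. This gives the middle term of the bound. By Pinsker's inequality, Jensen's inequality and the two density bounds, the average of the first term in that lemma is at most
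$$\sqrt{2\cdot2\cdot(e/\delta)\,\bar r}\le4\sqrt{\bar r/\delta}.$$
Adding the three contributions proves the theorem. ∎
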